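# Measuring the Price of Optimism in Convex Bandits via Concave Extrapolation

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimistic algorithms and Thompson sampling both select a plausible reward function and play its best action. We determine what this rule costs when rewards are concave and Lipschitz in a $d$-dimensional action, a setting in which other methods have regret of order $\sqrt T$. In the worst case over model classes, the best regret available to optimism is $\tilde\Theta(T^{(d+1)/(d+3)})$. The worst-case Bayesian regret of Thompson sampling has the same order. The constants do not depend on $d$. Our optimistic algorithm selects its model up to a slack of the order of its per-round regret. We show that this slack can be removed without changing the exponent exactly when $d\le2$. For $d\ge3$, exact optimism can be polynomially worse than Thompson sampling, whichever valid confidence sets it uses.

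## 1 Introduction

Optimism and Thompson sampling (TS) are the two standard ways to turn a statistical model into a sequential decision rule. Both are nearly optimal for finitely many arms and for linear rewards. The known $\sqrt T$ algorithms for convex bandits in general dimension, however, rely on exploration schemes built for that problem [1, 11].

Consider a planner who repeatedly divides a budget among $d$ programs with diminishing returns. She has a family of concave models of the outcome, and she only adopts plans that are best under some model that the data have not refuted. How much does she lose by this restriction? Does it matter whether she picks the most favorable model or a random one?

Bakhtiari, Lattimore and Szepesvári [4] proved that TS has regret $\tilde O(\sqrt T)$ for $d=1$, and that it can suffer linear regret for a time exponential in $d$. This leaves its rate open in every fixed dimension $d\ge2$. For optimism, the best general bound we know is the rate $T^{(d+1)/(d+2)}$ of Lipschitz bandits [15], which ignores concavity.

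We answer these questions with an idea of Lindner, Heidari and Krause [17]. They bound the future rewards of an evolving arm by the largest concave curve that passes through its confidence intervals. The bound is useful because a concave function lies below its own linear extrapolation. We extrapolate across actions instead of over time, and count how many measurements this requires in $d$ dimensions.

**Technical findings.** We introduce *Concave Extrapolation Optimism* (CEO), bound its regret for every model class, and prove a matching lower bound (Section 3). The same extrapolation lemma gives the rate of TS (Section 4). We then study optimism without slack (Section 5). The table lists the worst-case rates.

| Method | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| Optimism with slack | $\tilde\Theta(\sqrt T)$ | $\tilde\Theta(T^{3/5})$ | $\tilde\Theta(T^{\frac{d+1}{d+3}})$ |
| Thompson sampling | $\tilde\Theta(\sqrt T)$, known [4] | $\tilde\Theta(T^{3/5})$ | $\tilde\Theta(T^{\frac{d+1}{d+3}})$ |
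| Exact optimism | $\tilde\Theta(\sqrt T)$ | $T^{3/5+o(1)}$ | $\Omega(T^{\frac{4d+5}{4d+13}})$ |

**Broader implications.** Concavity alone makes these two principles rate-optimal only in dimension one. Moreover, solving the optimistic problem approximately is usually viewed as a computational concession. Here it improves the regret exponent.

### 1.1 Related Work

Agarwal et al. [1] obtained regret $\tilde O(\mathrm{poly}(d)\sqrt T)$ for stochastic convex bandits, and later work such as [11] reduced the dependence on $d$. Bubeck et al. [7] analyzed a variant of TS in one dimension. The work closest to ours is [4]. Our first lower bound uses their idea of hiding maximizers on a sphere, at a scale that depends on $T$. The main new results are the matching upper bounds and the separation for exact optimism.

The general analysis of optimism goes through the eluder dimension [20]. For Lipschitz concave functions this grows polynomially in the inverse accuracy, so it does not give $\sqrt T$ even for $d=1$. Optimism is known to be suboptimal in several other structured problems [8, 12, 16]. Appendix A credits the tools used in our proofs.

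## 2 The Convex Bandit Setting

Let $B$ be the Euclidean unit ball in $\mathbb R^d$, and let $\mathcal X\subseteq B$ be compact and convex. Let $\mathcal G$ be the set of concave, 1-Lipschitz functions from $\mathcal X$ to $[0,1]$, and write $g^*=\max g$. When needed, we extend $g$ to $\mathbb R^d$ by $z\mapsto\max_{x\in\mathcal X}(g(x)-|z-x|)$, which is concave and 1-Lipschitz.

The learner knows a horizon $T\ge2$ and a *model class* $\mathcal F\subseteq\mathcal G$ that contains the true reward function $f$. We take $\mathcal F$ to be closed in the uniform norm, and hence compact. In round $t$ the learner plays $x_t$ and observes $f(x_t)$ plus independent standard Gaussian noise. Its regret is
$$R_T(f)=\mathbb E\sum_{t=1}^T\big(f^*-f(x_t)\big).$$

**Definition 1 (Optimism).** An algorithm is *model-greedy* if every $x_t$ maximizes some $g_t\in\mathcal F$. It is *$\varepsilon$-optimistic* if it also computes sets $\mathcal C_t\subseteq\mathcal F$ from past data such that:

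1. $g_t\in\mathcal C_t$ and $g_t^*\ge\sup_{g\in\mathcal C_t}g^*-\varepsilon$;
2. under each $f\in\mathcal F$, with probability at least $7/8$, we have $f\in\mathcal C_t$ for all $t\le T$.

It is *exactly optimistic* if $\varepsilon=0$.

Given a prior on $\mathcal F$, TS draws $g_t$ from the posterior and plays its maximizer $x_{g_t}$, with ties broken by a fixed measurable rule. Thus TS is model-greedy.

We seek guarantees for every model class, just as one seeks guarantees for TS under every prior. Considering only $\mathcal F=\mathcal G$ would make Definition 1 vacuous, since $\mathcal C_t=\mathcal G$ and $g_t\equiv1$ justify any action.

Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences, and $L=\log(16T^3)$.

## 3 CEO: An Optimistic Algorithm with the Best Possible Rate

If $y$ is the midpoint of $x$ and $z$, concavity gives $g(x)\le2g(y)-g(z)$. A model-greedy learner may be unable to use this inequality, because no model need be maximized at $y$. The following lemma recovers it using only points from a prescribed set. For a sufficiently large absolute constant $C_0$, put
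$$N_1(r)=\lceil C_0\log(2/r)\rceil,\qquad N_d(r)=\lceil C_0^d\,r^{-(d-1)/2}\rceil\quad(d\ge2).$$

**Lemma 1 (Extrapolation nets).** For every nonempty $A\subseteq\mathcal X$ and $r\in(0,1]$, there is a set $Y\subseteq A$ of at most $N_d(r)$ points with the following property. Each $x\in A$ has a partner $y\in Y$ such that, for all $g\in\mathcal G$,
$$g(x)\le2g(y)-\min_Yg+2r,\qquad g(y)\le2g(x)-\min_Yg+2r.\tag{$\star$}$$

We call $Y$ an *$r$-extrapolation net* of $A$. As in [17], CEO retains the models that pass through all recorded confidence intervals. It measures a net of the maximizers of the nearly most optimistic ones.

**Algorithm 1: Concave Extrapolation Optimism, with slack $\varepsilon$.** Start with $\mathcal C=\mathcal F$, level $u=1$ and scale $\Delta=1$. Repeat until round $T$:

1. Let $A$ be the set of maximizers of the models $g\in\mathcal C$ with $g^*\ge u$.
2. If $A$ is empty, set $u\leftarrow u-\varepsilon$ and $\Delta\leftarrow1$, and return to step 1.
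3. Put $r=\Delta/24$ and choose an $r$-extrapolation net $Y$ of $A$. Play each $y\in Y$ for a block of $\lceil2L/r^2\rceil$ rounds, and let $\hat f(y)$ be the block's mean reward.
4. Keep the models in $\mathcal C$ with $|g(y)-\hat f(y)|\le r$ for all $y\in Y$. Set $\Delta\leftarrow7\Delta/8$.

If $\mathcal C$ ever becomes empty, the algorithm restarts.

### 3.1 Regret Analysis

Complete proofs of all statements are in Appendix B.

**Theorem 1 (informal statement).** For every model class, CEO has regret $\tilde O(T^{(d+1)/(d+3)})$, using a slack of the order of its per-round regret bound.

The proof maintains the invariant $f\ge u-\Delta$ on $A$. The first inequality in $(\star)$ shows that a surviving model must be large at a measured point, so $f$ is large there too. The second inequality carries this information back to the model's maximizer.

No model-greedy algorithm has a better exponent.

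**Theorem 2.** Let $\mathcal X=B$. For all $d$ and $T$ there is a finite class $\mathcal F\subseteq\mathcal G$ on which every model-greedy algorithm satisfies
$$\frac1{|\mathcal F|}\sum_{f\in\mathcal F}R_T(f)\ge\frac1{32}\,T^{\frac{d+1}{d+3}}.$$

## 4 Extending the Analysis to Thompson Sampling

TS never constructs a net. However, any $2N_d(r)$ posterior draws contain a net of their own maximizers, and at least half of the draws lie outside it. Applying $(\star)$ to those draws shows that TS is informative whenever it incurs regret.

**Theorem 3.** For every $d\ge2$ and every prior on $\mathcal G$, TS satisfies
$$\mathbb E_fR_T(f)\le C\,T^{\frac{d+1}{d+3}}(\log T)^{\frac2{d+3}}.$$

Theorem 2, with the uniform prior, shows that this is tight up to the logarithmic factor, simultaneously in $d$ and $T$.

## 5 Optimism Without Slack

The slack lets CEO choose which favorable models to test first. The following algorithm has no such freedom.

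**Algorithm 2: Exact optimism, with precision $\eta$.** Start with $\mathcal C=\mathcal F$, and restart if $\mathcal C$ becomes empty. Repeat until round $T$:

1. Choose any $g\in\mathcal C$ with the largest $g^*$, and any maximizer $x$ of $g$.
2. Play $x$ until the length $n$ and mean reward $\hat f$ of this block satisfy $w:=\sqrt{2L/n}\le\eta(g^*-\hat f)$.
3. Keep the models whose value at $x$ lies in $[\hat f-w,\hat f+w]$.

**Theorem 4.** For every model class, Algorithm 2 with a suitable $\eta$ is exactly optimistic. Its regret is $O(\sqrt T\log^{3/2}T)$ for $d=1$ and at most $T^{3/5+o(1)}$ for $d=2$.

From dimension three on, tiny differences between the values $g^*$ can force a wasteful order of exploration.

**Theorem 5.** Let $d\ge3$ and $\mathcal X=B$. For every $T$ there is a finite class $\mathcal F\subseteq\mathcal G$ on which every exactly optimistic algorithm satisfies
$$\frac1{|\mathcal F|}\sum_{f\in\mathcal F}R_T(f)\ge c_d\,T^{\frac{4d+5}{4d+13}},$$
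where $c_d>0$ depends only on $d$.

This exponent exceeds $(d+1)/(d+3)$. For $d=3$, exact optimism pays $\Omega(T^{17/25})$ under a prior for which both CEO and TS pay $\tilde O(T^{2/3})$.

## 6 Conclusion

Extrapolating concave rewards from a few confidence intervals determines the worst-case regret exponent of optimism and of Thompson sampling in every dimension. Both equal $(d+1)/(d+3)$, and exact optimism attains this exponent if and only if $d\le2$.

**Limitations.** We make no claim of computational efficiency. The lower bounds concern worst-case classes and priors, and particular classes can be much easier. For $d\ge3$ we prove that exact optimism is worse, but we do not determine its exponent.

**Future work.** Natural next steps are to (1) find that exponent, (2) decide whether the logarithm in Theorem 3 is needed, and (3) determine how smoothness changes these rates.

## A Further Discussion of Related Work

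**Shape constraints and optimism.** Confidence bands under shape constraints are classical in statistics [10], and the elimination rules of [1] also extrapolate by convexity. Updating a confidence set only between blocks, and optimizing over it up to a slack, both appear in UCRL2 [13]. The slow convergence of Kelley's cutting-plane method [18] is a noiseless, first-order relative of our lower bounds.

**Convex coverings.** The count in Lemma 1 is an economical covering bound in the tradition of [5]. Coverings of size $2^{O(d)}r^{-(d-1)/2}$ are due to [2]. We include a short proof of the version we need. It uses the universal barrier of Nesterov and Nemirovski, and changes variables through its gradient as in [14].

**Information ratios.** The proof of Theorem 3 follows the framework of [21], with a quantized optimal action as in [9]. Counting disagreements among independent posterior draws comes from [4]. Our count finds a disagreement for half of the draws, which makes the loss linear in the size of the net.

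## B Proofs

### B.1 Extrapolation Nets

We use two published inequalities. Here $M^\circ$ denotes the polar body of $M$.

- Every origin-symmetric convex body $M\subset\mathbb R^d$ satisfies $\operatorname{vol}(M)\operatorname{vol}(M^\circ)\ge c^d/d!$ [6].
- Every convex body $S\subset\mathbb R^d$ satisfies $\operatorname{vol}(S-S)\le4^d\operatorname{vol}(S)$ [19].

**Proof of Lemma 1.** Let $K=\overline{\operatorname{conv}}A+rB\subseteq2B$. For $x\in\operatorname{int}K$, define the Macbeath region $M_x=(K-x)\cap(x-K)$, and put $E_x=x+\frac13M_x$. A point $z=x+v/3$ of $E_x$ satisfies
$$z=\tfrac23x+\tfrac13(x+v),\qquad x=\tfrac34z+\tfrac14(x-v),$$
with $x\pm v\in K$. Hence, for every nonnegative concave $\psi$ on $K$,
$$\tfrac23\psi(x)\le\psi(z)\le\tfrac43\psi(x),\qquad\text{and}\qquad M_z\subseteq\tfrac43M_x.\tag{1}$$

*Construction.* Choose a maximal $Y\subseteq A$ whose sets $E_y$ are pairwise disjoint. It is finite, since each $E_y$ contains a ball of radius $r/3$. For $x\in A$, the set $E_x$ meets some $E_y$, and we take this $y$ as the partner. By (1), $\psi(x)\le2\psi(y)$ and $\psi(y)\le2\psi(x)$.

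Apply this to $\psi=g-\inf_Ag+r$, which is nonnegative on $K$. We obtain
$$g(x)\le2g(y)-\inf_Ag+r,\qquad g(y)\le2g(x)-\inf_Ag+r.$$
Letting $g(x)$ approach $\inf_Ag$ in the second inequality gives $\min_Yg\le\inf_Ag+r$. Substituting this proves $(\star)$.

*Size.* The depth $\rho(z)=\operatorname{dist}(z,\partial K)$ is concave on $K$ and lies in $[r,2]$ on $A$. For $h\in\{r,2r,4r,\dots\}$ with $h\le2$, let
$$Y_h=\{y\in Y:h\le\rho(y)<2h\},\qquad\Omega_h=\{z\in K:h/2\le\rho(z)\le3h\}.$$
If $y\in Y_h$ and $z\in E_y$, then (1) gives $z\in\Omega_h$ and $\operatorname{vol}(M_z)\le4^d\operatorname{vol}(E_y)$. Therefore
$$|Y_h|\le4^d\int_{\Omega_h}\frac{dz}{\operatorname{vol}(M_z)}.\tag{2}$$
Write $\omega_d=\operatorname{vol}(B)$. The superlevel sets of $\rho$ are convex subsets of $2B$, so their surface areas are at most $d2^{d-1}\omega_d$. The coarea formula gives $\operatorname{vol}(\Omega_h)\le C^d\omega_dh$.

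For $z\in\operatorname{int}K$, let $S_z=(K-z)^\circ$. Its gauge is $s_z(\xi)=\max_{v\in K}\langle\xi,v-z\rangle$. Define
$$\Phi(z)=\log\int_{\mathbb R^d}e^{-s_z(\xi)}d\xi=\log\big(d!\operatorname{vol}(S_z)\big).$$
The density $e^{-s_z-\Phi(z)}$ has mean $\nabla\Phi(z)$ and positive definite covariance $\nabla^2\Phi(z)$. Under this density, $s_z$ has mean $d$. Since $s_z(\xi)\ge\rho(z)|\xi|$, we get $|\nabla\Phi|\le2d/h$ on $\Omega_h$. The map $\nabla\Phi$ is injective, so
$$\int_{\Omega_h}\det\nabla^2\Phi\le\omega_d(2d/h)^d.\tag{3}$$

The same density has entropy $\Phi(z)+d$. This is at most the entropy of a Gaussian with the same covariance, so $e^\Phi\le C^d\sqrt{\det\nabla^2\Phi}$. Also $M_z^\circ=\operatorname{conv}(S_z\cup-S_z)\subseteq S_z-S_z$. The two cited inequalities now give
$$1/\operatorname{vol}(M_z)\le C^de^{\Phi(z)}\le C^d\sqrt{\det\nabla^2\Phi(z)}.$$
Insert this in (2), and apply Cauchy–Schwarz and (3):
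$$|Y_h|\le C^d\big(\omega_d^2\,d^d\,h^{1-d}\big)^{1/2}\le C^dh^{-(d-1)/2}.$$
The last step uses $\omega_d^2d^d\le(2\pi e)^d$. The sum over $h$ is geometric for $d\ge2$, and has $O(\log(2/r))$ terms for $d=1$. ∎

### B.2 Optimism With Slack

For either algorithm, let $\mathcal E$ be the event that, for every block and every $n$ up to its length, the mean of its first $n$ rewards is within $\sqrt{2L/n}$ of the true value. A union bound gives
$$\mathbb P(\mathcal E^c)\le2T^2e^{-L}=\frac1{8T}.$$
On $\mathcal E$, the model $f$ is never removed and no restart occurs. The complement contributes at most $1/8$ to the regret.

**Theorem 1 (formal statement).** Let $\varepsilon=\sqrt{L/T}\log T$ if $d=1$. Let $\varepsilon=C_1(L/T)^{2/(d+3)}$ if $d\ge2$, where $C_1$ is a sufficiently large absolute constant. Then CEO is $\varepsilon$-optimistic, and $R_T(f)\le C\varepsilon T$ for every $\mathcal F$ and $f\in\mathcal F$.

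**Proof.** The algorithm leaves a level only when no remaining model reaches it. Hence $g^*\le u+\varepsilon$ for all $g\in\mathcal C$. The set $\mathcal C$ is fixed during step 3, so CEO is $\varepsilon$-optimistic. From now on assume $\mathcal E$.

We first show that $f\ge u-\Delta$ on $A$ whenever step 1 is executed. This is immediate for $\Delta=1$. Suppose it holds before an execution of steps 3 and 4, which we call a phase. Let $x$ maximize a surviving model $g$ with $g^*\ge u$. Then $x$ belonged to $A$ before the phase, so it has a partner $y\in Y$.

On $Y$ we have $f\ge u-\Delta$ and $|g-f|\le2r$. The first inequality of $(\star)$, applied to $g$, gives $g(y)\ge u-\Delta/2-2r$. Hence $f(y)\ge u-\Delta/2-4r$. The second inequality, applied to $f$, gives
$$f(x)\ge u-\tfrac34\Delta-3r=u-\tfrac78\Delta.$$
This proves the invariant.

A level $u\le f^*$ is never left, so every visited level exceeds $f^*-\varepsilon$. A round at scale $\Delta$ therefore has regret at most $\varepsilon+\Delta$. Rounds with $\Delta<\varepsilon$ contribute at most $2\varepsilon T$.

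A phase at scale $\Delta\ge\varepsilon$ requires $A\neq\emptyset$, and hence $u\le f^*+\Delta$. At most $\Delta/\varepsilon+2\le3\Delta/\varepsilon$ levels contain such a phase, and each contains at most one. Its regret is at most $2\Delta\cdot N_d(\Delta/24)\cdot CL/\Delta^2$. The total is thus at most
$$2\varepsilon T+\frac{CL}{\varepsilon}\sum_{\Delta=(7/8)^i\ge\varepsilon}N_d(\Delta/24).$$
For $d=1$ the sum is $O(\log^2T)$, so the second term is $O(\varepsilon T)$. For $d\ge2$ the second term is at most
$$C^dL\,\varepsilon^{-(d+1)/2}=C^dC_1^{-(d+3)/2}\,\varepsilon T\le\varepsilon T.\qquad∎$$

### B.3 Thompson Sampling

**Lemma 2.** Let $h\in\mathcal G$ and $0<\varepsilon\le\Delta\le1$. Let $(G,X)$ be a random element of $\mathcal G\times\mathcal X$ with $G(X)\ge G^*-\varepsilon$, and let $(G',X')$ be an independent copy. If the event $E=\{\Delta<G(X)-h(X)\le2\Delta\}$ has probability $p$, then
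$$\mathbb P\big(|G(X')-h(X')|\ge\Delta/8\big)\ge\frac{c\,p^2}{N_d(\Delta/8)}.$$

**Proof.** Assume $p>0$, and let $b$ be a median of $h(X)$ given $E$.

*First case: $\mathbb P(h(X)<b-4\Delta\mid E)\ge1/4$.* With probability at least $p^2/8$, the event $E$ occurs, $h(X)<b-4\Delta$, and $h(X')\ge b$. In that event,
$$G(X')\le G(X)+\varepsilon\le h(X)+3\Delta<h(X')-\Delta.$$

*Second case: otherwise.* Now $\mathbb P(b-4\Delta\le h(X)\le b\mid E)\ge1/4$. Put $r=\Delta/8$ and $N=N_d(r)$. For some $a$, the event $E_1=E\cap\{h(X)\in[a,a+r]\}$ has probability at least $p/128$.

Draw $2N$ independent pairs $(G_i,X_i)$ conditioned on $E_1$. By Lemma 1, some set $J$ of at most $N$ indices gives an $r$-extrapolation net of these points. Fix $i\notin J$. If $|G_i(X_j)-h(X_j)|<r$ held for all $j\in J$, then $(\star)$ would give
$$G_i(X_i)\le2(a+2r)-(a-r)+2r=a+7r.$$
This contradicts $G_i(X_i)>a+\Delta$.

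Consequently, in every outcome, at least $N$ of the $2N(2N-1)$ ordered pairs $i\ne j$ satisfy $|G_i(X_j)-h(X_j)|\ge r$. By symmetry, each pair does so with probability at least $1/(4N)$. Removing the conditioning multiplies this bound by $\mathbb P(E_1)^2$. ∎

**Proof of Theorem 3.** Put $\varepsilon=C_2(\log T/T)^{2/(d+3)}$ for a large absolute constant $C_2$. The claim is trivial if $\varepsilon>1$. Otherwise, partition $\mathcal X$ into at most $(5/\varepsilon)^d$ Borel cells of diameter at most $\varepsilon$. Let $Z$ be the cell containing $X=x_f$.

Condition on the history before round $t$, and define $h=\mathbb E_t[f]$ and $G=\mathbb E_t[f\mid Z]$. Both lie in $\mathcal G$. The Lipschitz property gives
$$G^*\le\mathbb E_t[f^*\mid Z]\le G(x)+\varepsilon\qquad\text{for every }x\text{ in the cell }Z.$$
In particular, $G(X)\ge G^*-\varepsilon$. The action $x_t$ has the law of $X$ and is independent of $f$. So the conditional expected regret of round $t$ is at most $\varepsilon+\mathbb E_t[G(X)-h(X)]$.

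Let $V_t=\mathbb E_t[(G(x_t)-h(x_t))^2]$. Lemma 2 implies $\Delta p\le C\sqrt{N_d(\Delta/8)V_t}$ at each scale $\Delta=2^i\varepsilon\le1$. Summing over these scales bounds the conditional regret by
$$2\varepsilon+C^d\varepsilon^{-(d-1)/4}\sqrt{V_t}.\tag{4}$$

Given the history and $x_t$, the reward is a $[0,1]$-valued variable plus an independent standard Gaussian. It is therefore sub-Gaussian with variance proxy $5/4$. By the Donsker–Varadhan formula, a law whose mean differs from it by $s$ has relative entropy at least $2s^2/5$ with respect to it.

Apply this to the law of the reward given also $Z$. The conditional mutual information between $Z$ and the observation of round $t$ is then at least $2V_t/5$. The chain rule yields
$$\sum_t\mathbb EV_t\le\tfrac52H(Z)\le Cd\log T.$$
Summing (4) and applying Cauchy–Schwarz gives
$$\mathbb E_fR_T(f)\le2\varepsilon T+C^d\varepsilon^{-(d-1)/4}\sqrt{T\log T}=\big(2+C^dC_2^{-(d+3)/4}\big)\varepsilon T\le3\varepsilon T.\qquad∎$$

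### B.4 Exact Optimism in Dimensions One and Two

For $\gamma\in(0,1]$, call $x_1,\dots,x_m\in B$ a *$(\theta,\gamma)$-sequence* if there are concave, $(1/\gamma)$-Lipschitz functions $\varphi_j$ on $\mathbb R^d$ with
$$\varphi_j(x_j)\ge1,\qquad|\varphi_j(x_i)|\le\theta\quad\text{for }i<j.$$
Every subsequence inherits this property.

**Lemma 3.** If $d=1$ and $\theta\le1/5$, then $m\le C\log^2(2/\gamma)$.

**Proof.** The points are at least $\gamma/2$ apart. Suppose $i,l<j$ and $x_i=\lambda x_j+(1-\lambda)x_l$ with $\lambda\in[0,1]$. Concavity of $\varphi_j$ gives $\theta\ge\lambda-\theta$, so $\lambda<1/2$.

Group $x_2,\dots,x_m$ by their side of $x_1$ and by the dyadic range of their distance to $x_1$. There are $O(\log(2/\gamma))$ groups. Taking $l=1$ shows that successive members of a group move towards $x_1$. Taking $x_l$ to be the group's first member shows that the distances of later members from $x_l$ at least double at each step. Each group therefore has $O(\log(2/\gamma))$ members. ∎

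**Lemma 4.** Let $d=2$, $\theta\le1/676$ and $q=\lceil4\log(2/(\theta\gamma))/\log(1/\theta)\rceil$. Then
$$m\le\gamma^{-1/2}\,\theta^{-1}\big(C\log(1/\theta)\big)^{q+1}\log^2(2/\gamma).$$

**Proof.** A *slab* is a parallelogram with two vertical sides. Its *length* is the distance between these sides, and its *thickness* is their common length. Call a slab *terminal* if either quantity is at most $\theta\gamma$.

The sequence points in a terminal slab lie within $\theta\gamma$ of a line. The functions $\varphi_j/(1-\theta)$ show that their projections onto that line form a $(1/5,\gamma/2)$-sequence. By Lemma 3, there are $O(\log^2(2/\gamma))$ of them.

*Subdividing a slab.* Consider a nonempty subsequence in a nonterminal slab. Let $x$ be its last point and $\varphi$ the corresponding function. Use an affine map preserving vertical lines to identify the slab with $[0,1]^2$.

The convex set $K=[0,1]^2\cap\{\varphi\ge-\theta\}$ contains the subsequence. For each earlier point $y$, the point $y'=y+3\theta(y-x)$ lies outside $K$. Otherwise concavity would give $\varphi(y)\ge2\theta/(1+3\theta)>\theta$.

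The set $K$ lies between a convex and a concave graph over an interval $J$, both with values in $[0,1]$. Two slabs of length at most $6\theta$ and thickness 1 cover the points whose abscissa is within $6\theta$ of an end of $J$.

For each $\sigma=6\theta\cdot2^i\le1/2$, consider the abscissae whose distance from the nearer end lies in $[\sigma,2\sigma]$. They form at most two intervals of length at most $\sigma$. Both graphs are $(2/\sigma)$-Lipschitz on the $\sigma/2$-neighborhoods of these intervals. Since $|y'-y|_\infty\le3\theta\le\sigma/2$, a point $y$ with such an abscissa is within vertical distance $9\theta/\sigma$ of one of the graphs.

Put $k=\lceil\sqrt{\sigma/\theta}\,\rceil$. For each graph, cut each interval into at most $2k$ pieces, each of length at most $\sigma/k$ and with slope variation at most $4/(\sigma k)$. On each piece the graph is within $4/k^2\le4\theta/\sigma$ of an affine function. These points are thus covered by at most $8k$ slabs of length at most $\sigma$ and thickness $26\theta/\sigma$.

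Undo the affine map, and let $w$ be the thickness of the original slab. We have covered all points except $x$ by child slabs with three properties:

- each has at most $26\theta\le\sqrt\theta$ times the area of the parent;
- each has thickness at least $\theta w$;
- the square roots of their thicknesses sum to at most $C\log(1/\theta)\sqrt w$.

*Counting.* Start from $[-1,1]^2$, assign each remaining point to one child, and recurse. After $q$ generations the area is at most $(\theta\gamma)^2$, so all slabs are terminal. Every slab in the tree has thickness at least $\theta^2\gamma$. The sum of the square roots of all thicknesses is at most $(C\log(1/\theta))^{q+1}$. Dividing by $\theta\sqrt\gamma$ bounds the number of slabs, and each slab accounts for $O(\log^2(2/\gamma))$ points. ∎

**Proof of Theorem 4.** Let $\theta=1/676$ for $d=1$, let $\theta=\min\{1/676,e^{-\sqrt{\log T}}\}$ for $d=2$, and set $\eta=\theta/9$. The confidence set is fixed during a block, so the algorithm is exactly optimistic. Assume $\mathcal E$.

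For a block with model $g$ and action $x$, put $\Delta=g^*-f(x)$. This bounds the regret per round, because $g^*\ge f^*$. The block ends at the latest when $w\le\eta\Delta/2$. If $\Delta>0$, its regret is therefore at most $9L/(\eta^2\Delta)$. When it ends, $w\le\eta(\Delta+w)$ and hence $w\le2\eta\Delta$. All later models are thus within $4\eta\Delta$ of $f$ at $x$.

Consider the blocks with $\Delta\in(\gamma,2\gamma]$. Their actions satisfy $f(x)\in[f^*-2\gamma,f^*]$. Split them into $\lceil2/\eta\rceil$ groups, with $f(x)$ in an interval $[a,a+\eta\gamma]$ within each group. The functions $(g-a)/\gamma$ show that each group's actions form a $(\theta,\gamma)$-sequence.

Let $m(\gamma)$ be the greatest length of such a sequence. For every $\gamma_0>0$, the regret on $\mathcal E$ is at most
$$\gamma_0T+\frac{CL}{\eta^3}\sum_{\gamma=2^i\gamma_0<1}\frac{m(\gamma)}{\gamma}.$$
For $d=1$, use Lemma 3 and $\gamma_0=\sqrt{L/T}\log T$. For $d=2$, take $\gamma_0=T^{-2/5}$. Then $q=O(\sqrt{\log T})$ in Lemma 4, so $m(\gamma)\le\gamma^{-1/2}T^{o(1)}$. Since also $L\eta^{-3}=T^{o(1)}$, the bound is $T^{3/5+o(1)}$. ∎

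### B.5 Lower Bounds

Here $\mathcal X=B$. Both proofs use the following construction.

**Lemma 5.** Let $P\subset B$ be finite, $x\in B$ and $r\in(0,1]$. Suppose each $p\in P$ has a 1-Lipschitz affine function $\ell_p$ with $\ell_p(p)=0$, $\ell_p\ge0$ on $P$, and $\ell_p(x)\ge r$. Then for every $\Delta\in(0,r/4]$, some $g\in\mathcal G$ equals $1/2$ on $P$ and has the unique maximizer $x$, with $g(x)=1/2+\Delta$.

**Proof.** Take
$$g(z)=\frac12+\Delta\min\Big\{1-\frac{|z-x|}2,\ \min_{p\in P}\frac{\ell_p(z)}{\ell_p(x)}\Big\}.$$
This function is concave and $\frac14$-Lipschitz with $g^*=g(x)=1/2+\Delta$, so its values on $B$ lie in $[0,1]$. The first term makes the maximizer unique. At each $p\in P$, all terms are nonnegative and one is zero. ∎

**Proof of Theorem 2.** Put $s=T^{-1/(d+3)}$. There are $k\ge\max\{2,s^{-(d-1)}\}$ unit vectors $p_1,\dots,p_k$ at mutual distance at least $s$. To see this, lift a maximal $s$-separated subset of the unit ball of $\mathbb R^{d-1}$ to a hemisphere, or take two antipodal points.

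The functions $\ell_i(z)=1-\langle p_i,z\rangle$ are nonnegative on $B$ and satisfy $\ell_i(p_j)\ge s^2/2$ for $j\ne i$. With $\Delta=s^2/8$, Lemma 5 gives a model $g_j$ that is uniquely maximized at $p_j$ and equals $1/2$ at every other $p_i$. A model-greedy algorithm for $\mathcal F=\{g_1,\dots,g_k\}$ plays only these $k$ points.

We finish with the standard argument of [3]. Let $n_j$ count the plays of $p_j$, and let $\mathbb E_0$ refer to the constant reward function $1/2$. Pinsker's inequality gives
$$\mathbb E_{g_j}n_j\le\mathbb E_0n_j+\frac{T\Delta}2\sqrt{\mathbb E_0n_j}.$$
Since $\Delta^2T\le k/64$, the average regret is at least
$$\Delta T\Big(1-\frac1k-\frac\Delta2\sqrt{T/k}\Big)\ge\frac{\Delta T}4=\frac1{32}T^{\frac{d+1}{d+3}}.\qquad∎$$

**Proof of Theorem 5.** We construct an ordered family in which each model equals $1/2$ at all *earlier* maximizers. This weaker requirement leaves room for polynomially more models than in Theorem 2.

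*The points.* Let $S\ge2$ be an integer and $R=S^4$. In $\mathbb R^{d-1}$, consider
$$z=\big(a-\tau^2/S^2,\ b+\tau,\ w\big),$$
where
$$a,b\in\{1,\dots,R\},\qquad w\in\{1,\dots,R\}^{d-3},\qquad\tau\in\Big\{\frac1{4S},\frac2{4S},\dots,\frac14\Big\}.$$
List these $k=R^{d-1}S$ points in lexicographic order of $(a,b)$, breaking ties arbitrarily. For each $i<j$ we find a vector $v$ with $|v|\le2R$ such that
$$\psi(z)=|z-z_i|^2+\langle v,z_i-z\rangle$$
is nonnegative on $z_1,\dots,z_j$ and satisfies $\psi(z_j)\ge1/16$.

If $z_i$ and $z_j$ have different labels $(a,b,w)$, they are at least $3/4$ apart, and $v=0$ works. Otherwise, let $(a,b,w,\tau)$ be the parameters of $z_i$ and take $v=(R,2S^2\tau,0)$. For a point $z'$ with parameters $(a',b',w',\tau')$,
$$\langle v,z_i-z'\rangle=R(a-a')+2S^2\tau(b-b')+S^2(\tau-\tau')^2.$$
At $z'=z_j$ this is at least $1/16$. It is nonnegative whenever $a'=a$ and $b'\le b$. All other points up to $z_j$ have $a'<a$. For these, let $y$ be the second coordinate of $z'-z_i$. Then
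$$\psi(z')\ge y^2+R-\frac{S^2}2\Big(|y|+\frac14\Big)\ge R-\frac{S^4}{16}-\frac{S^2}8\ge0.$$

*The models.* Put $\Lambda=4\sqrt dR$, so that $|z_j|\le\Lambda/2$. Lift the points to
$$p_j=\big(z_j/\Lambda,\ |z_j|^2/\Lambda^2\big)\in B.$$
Each $\psi$ is an affine function of the lifted point, with gradient norm at most $\Lambda^2+\Lambda|2z_i+v|\le3\Lambda^2$. Hence Lemma 5 applies to $x=p_j$ and $P=\{p_1,\dots,p_{j-1}\}$, with
$$r=\frac1{48\Lambda^2}=\frac1{768\,dR^2}.$$
Choose $r/4\ge\Delta_1>\dots>\Delta_k\ge r/8$, and let $\mathcal F=\{g_1,\dots,g_k\}$ be the resulting models. An exactly optimistic algorithm plays only the points $p_l$. While $g_j\in\mathcal C_t$, it cannot play any $p_l$ with $l>j$.

*The regret.* Let $n=r^{-2}$, which is an integer. Choose the least $S\ge2$ with $(k/2-1)n\ge2T$. Since $kn=(768d)^2S^{4d+13}$, this gives $r\ge c_dT^{-8/(4d+13)}$.

Let $D_j$ be the event that some $p_l$ with $l>j$ is selected by round $T$, and that the first such selection comes before the $n$-th play of $p_j$. Under $g_j$, this event requires excluding the true model, so $\mathbb P_{g_j}(D_j)\le1/8$.

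Generate a reward sequence for each point in advance. The event $D_j$ depends only on the algorithm's randomness, the sequences of $p_1,\dots,p_{j-1}$, and the first $n$ rewards of $p_j$. For $m>j$, only these last $n$ rewards have different laws under $g_j$ and $g_m$. Pinsker's inequality gives
$$\mathbb P_{g_m}(D_j)\le\frac18+\frac{\Delta_j\sqrt n}2\le\frac14.$$

Fix $m\ge k/2$. At most $T/n\le(m-1)/2$ points are played $n$ times or more. So if some $p_l$ with $l\ge m$ is selected, at least half of the events $D_1,\dots,D_{m-1}$ occur. By Markov's inequality, this has probability at most $1/2$ under $g_m$.

Otherwise, every round has regret $\Delta_m\ge r/8$. Thus $R_T(g_m)\ge Tr/16$ for at least half of the models, and the average regret is at least
$$\frac{Tr}{32}\ge c_d\,T^{\frac{4d+5}{4d+13}}.\qquad∎$$
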